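# Error-Free Stopping Rules for Rank-Based Search on Smooth Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that an algorithm that sees only the ranks of its individuals can stop at a point with a small gradient, in polynomial time and with no possibility of error. The objective $f:\mathbf R^n\to\mathbf R$ may be nonconvex. Its gradient must be $L$-Lipschitz, and its initial level set must lie within distance $R$ of the starting point. The stopping rule compares the lineage of best individuals with intermediate crossovers of its first and last members. It uses no constant of $f$, and it can be added to any elitist algorithm that tries all $2n$ coordinate steps of length $\Delta$ from its best individual in each iteration. It then certifies $\|\nabla f\|\le 4\sqrt n\,L\Delta$ within $O((R/\Delta)^2+n)$ iterations.

When $L$, $R$ and a bound $D\le LR^2$ on the initial optimality gap are known, a deterministic variant certifies $\|\nabla f\|\le\epsilon$ in $O(L^{3/2}D^{1/2}R/\epsilon^2)$ generations of at most $2n$ individuals. We prove matching lower bounds for small $\epsilon$ and large $n$. The number of generations is optimal among error-free rank-based algorithms with polynomial population size, including randomized ones. The number of evaluations is optimal among deterministic ones.

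## 1 Introduction

This paper concerns the termination of evolutionary algorithms (EAs) that search for a point $x\in\mathbf R^n$ with

$$\|\nabla f(x)\|\le\epsilon .$$

Many EAs and direct search methods use $f$ only to rank their individuals. Such an algorithm cannot measure a gradient, and it cannot tell a large improvement from a small one. It may therefore visit many nearly stationary points without knowing which they are.

Hart [9] raised the problem of stopping an EA near a stationary point and addressed it with evolutionary pattern search algorithms (EPSAs). An EPSA contracts its step length $\Delta$ once all $2n$ coordinate steps from the best individual have failed, and it stops when $\Delta$ is small. Such a failure proves that the gradient is $O(\Delta)$. However, arbitrarily small improvements postpone it, and Hart left the running time open. The standard remedy is to ignore improvements below a threshold, which requires function values.

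We ask whether any rank-based rule is both certain and fast. Let $\mathcal F(L,D,R)$ be the class of functions on $\mathbf R^n$ such that

- $\nabla f$ is $L$-Lipschitz,
- the level set $\{x\mid f(x)\le f(x_0)\}$ lies within distance $R$ of the starting point $x_0$, and
- $f(x_0)-\min f\le D$.

The second condition quantifies the compactness assumption of pattern search theory [9, 17]. The first two imply the third when $D=LR^2$, so we take $D\le LR^2$. Define

$$\rho=LR/\epsilon,\qquad K=LD/\epsilon^2\le\rho^2 .$$

The analysis gives three results. First, there is a rank-based stopping rule that needs none of $L$, $D$ and $R$, never errs, and stops after polynomially many iterations (Theorem 1). It allows any selection, mutation and crossover operators alongside one prescribed step per iteration.

Second, when the constants are known and $K\ge1$, a deterministic rank-based algorithm returns an $\epsilon$-stationary point after $O(\rho\sqrt K)$ generations and $O(n\rho\sqrt K)$ evaluations (Theorem 2).

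Finally, these orders cannot be improved when $K$ is at least of order $\ln^2\rho$ and the dimension is large (Theorem 3). The lower bound on generations covers randomized algorithms, and the lower bound on evaluations covers deterministic ones. With function values, $O(K)$ generations suffice. In this regime, giving up function values leaves the dependence on $\epsilon$ unchanged but multiplies the bound by $\rho/\sqrt K=R\sqrt{L/D}$.

Section 2 defines the algorithms considered and reviews earlier work. Section 3 describes and analyzes the stopping rule. Section 4 proves the lower bounds, and Section 5 gives extensions.

**Notation** Norms are Euclidean, $e_i$ is the $i$th coordinate vector, and $s_+=\max\{s,0\}$. The constants in $O(\cdot)$ are absolute. We often use the inequality

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \tfrac L2\|y-x\|^2 \tag{1}$$

and its consequence $\|\nabla f(x)\|^2\le 2L\,(f(x)-\inf f)$.

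## 2 Background

### 2.1 Rank-Based Algorithms

A *rank-based algorithm* with population size $N$ proceeds in generations. In each generation it chooses at most $N$ points. It is then told how $f$ orders all points chosen so far, including ties. Each point counts as one evaluation, and choices may be random. The algorithm may stop at any time and return any point $x$. It *errs* if $\|\nabla f(x)\|>\epsilon$. It is *error-free* on a class if it errs with probability zero on every member.

Some bound on the level set is needed. Let $w=3\epsilon/L$ and consider

$$f_m(x)=3\epsilon w\arctan\big(\langle e_1,x\rangle/w-m\big),\qquad m\in\mathbf Z .$$

These functions have $L$-Lipschitz gradients, and their ranges have length at most $D$ when $K\ge 9\pi$. They all induce the same ranking, and every $x$ satisfies $\|\nabla f_m(x)\|>\epsilon$ for some $m$. An algorithm that is error-free on this countable family almost surely never stops.

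### 2.2 Analyses of Stopping Rules

Practical EAs stop on heuristic signs of stagnation; Tanabe [15] evaluates such criteria for CMA-ES. The rigorous rules are mainly of two kinds.

The first kind waits for an unsuccessful poll [9, 11, 17]. If $f(x\pm\Delta e_i)\ge f(x)$ for all $i$, then (1) gives $\|\nabla f(x)\|\le\sqrt n\,L\Delta/2$. The wait can be exponential. To see this, add small smooth bumps at the points of $\{0,\Delta\}^n$ to $\|x-\frac\Delta2(1,\dots,1)\|^2$. An unsuccessful poll on the lattice $\Delta\mathbf Z^n$ is then a local minimum of an arbitrary function on the $n$-cube. Aldous [1] showed that finding one can require $2^{(1/2-o(1))n}$ evaluations.

The second kind tests for sufficient decrease. Vicente [18] proved an $O(n^2\epsilon^{-2})$ evaluation bound for direct search with this test, and Diouane, Gratton and Vicente [7] added the test to evolution strategies. These methods are not rank-based.

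For nonconvex functions, the published polynomial bounds for rank-based methods concern some iterate of the run, or a randomly chosen one. Bergou, Gorbunov and Richtárik [3] and Zhang and Li [20] obtain bounds of order $n\epsilon^{-2}$, up to logarithms. Wang et al. [19] visit an $\epsilon$-stationary point within $\tilde O(n^2\epsilon^{-3/2})$ comparisons when the Hessian is also Lipschitz. These results do not identify a good iterate with certainty. Stronger results are available under convexity [13, 14], where the best individual is the natural output.

To our knowledge, no error-free rank-based rule with a polynomial bound has been published for smooth nonconvex functions.

## 3 The Chord Rule

### 3.1 Description

The rule applies to any method that produces an offspring $x^+$ from a parent $x$ as follows.

**Hypothesis on Steps.** There is a known $\kappa>0$ such that, whenever $\nabla f$ is $L$-Lipschitz,

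$$f(x)-f(x^+)\ge\kappa\Delta\|\nabla f(x)\|-L\Delta^2. \tag{2}$$

We use two such methods. Neither needs $L$.

**Basic Steps** Let $x^+$ be the best of the $2n$ points $x\pm\Delta e_i$.

**Recombined Steps** By Kashin's theorem [10] (see also [2, Lecture 4]), there is an absolute constant $c_0>0$ such that every $\mathbf R^n$ has two orthonormal bases $a_1,\dots,a_n$ and $a_{n+1},\dots,a_{2n}$ with

$$\sum_{i=1}^{2n}|\langle a_i,y\rangle|\ge c_0\sqrt n\,\|y\|\qquad\text{for all } y .$$

Fix these bases and let $\delta=\Delta/(2\sqrt n)$. Set $s_i=1$ if $f(x+\delta a_i)<f(x)$ and $s_i=-1$ otherwise. The offspring is $x^+=x+\delta\sum_i s_ia_i$. Tao et al. [16] use a signed sum of this kind over one random basis. Kashin's bases make the step deterministic.

Figure 1 gives the rule. Line 4 may run any number of generations of any EA. Our evaluation counts omit these optional points.

```
1   Let x_0, Δ and κ be given
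2   Repeat T = 1, 2, ...
3      Generate the offspring of x_{T-1}
4      Optionally generate other individuals
5      Let x_T be the best of x_{T-1} and the points from lines 3 and 4
6      d = max { ||x_t - x_0|| : t ≤ T }
7   Until sqrt(T) ≥ d/Δ + 1/κ
8   i = 0;  j = T
9   While j > i + 1
10     t = floor((i+j)/2);  z_t = (1 - t/T) x_0 + (t/T) x_T
11     If f(x_t) ≤ f(z_t) then i = t, else j = t
12  Return x_i
```

Figure 1: **The Chord Rule**

Line 7 asks whether the lineage has spread less than a random walk with steps of length $\Delta$. A similar comparison underlies cumulative step size adaptation [8]. Lines 8 through 12 then select an ancestor of the best individual. They use the points $z_t$, which are intermediate crossovers of $x_0$ and $x_T$, equally spaced on the chord between them.

### 3.2 Convergence Analysis

The first lemma verifies the hypothesis on steps.

**Lemma 1** Basic steps satisfy (2) with $\kappa=1/\sqrt n$. Recombined steps satisfy (2) with $\kappa=c_0/2$.

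**Proof.** For basic steps, apply (1) along the coordinate in which $\nabla f(x)$ is largest in absolute value.

For recombined steps, let $\gamma_i=\langle\nabla f(x),a_i\rangle$. By (1), $s_i\gamma_i\le L\delta/2$, so $s_i\gamma_i\le-|\gamma_i|+L\delta$. Hence

$$\langle\nabla f(x),x^+-x\rangle\le-c_0\sqrt n\,\delta\|\nabla f(x)\|+2nL\delta^2=-\tfrac{c_0}2\Delta\|\nabla f(x)\|+\tfrac L2\Delta^2 .$$

Since $\|x^+-x\|\le2\sqrt n\,\delta=\Delta$, inequality (1) gives (2). ■

The next lemma is the basis of the rule. It bounds an improvement from above using ranks alone.

**Lemma 2** For any function $f$ and any points $x_0,\dots,x_T$, lines 8 through 12 use at most $\lceil\log_2T\rceil$ evaluations and end with an index $i<T$ such that

$$f(x_i)\le f(z_i)\quad\text{and}\quad f(x_{i+1})\ge f(z_{i+1}).$$

Consequently,

$$f(x_i)-f(x_{i+1})\le f(z_i)-f(z_{i+1}),\qquad \|z_{i+1}-z_i\|=\|x_T-x_0\|/T. \tag{3}$$

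**Proof.** The inequalities $f(x_i)\le f(z_i)$ and $f(x_j)\ge f(z_j)$ hold at line 8, because $z_0=x_0$ and $z_T=x_T$. Line 11 preserves both and replaces $j-i$ by at most $\lceil (j-i)/2\rceil$. The loop ends with $j=i+1$. ■

Thus a full step of the algorithm gained no more than a very short step along the chord. The following theorem turns this into a bound on the gradient.

**Theorem 1** Assume that $\nabla f$ is $L$-Lipschitz and that the steps satisfy (2). Whenever the chord rule stops, its output satisfies

$$\|\nabla f(x_i)\|\le 4L\Delta/\kappa .$$

If the level set of $x_0$ lies within distance $R$ of $x_0$, then the rule stops with $T\le\lceil(R/\Delta+1/\kappa)^2\rceil$. Both statements hold for every outcome of line 4.

**Proof.** Line 5 keeps every $x_t$ in the level set, so $d\le R$. This gives the bound on $T$.

Let $h=\|x_T-x_0\|/T\le d/T$ and $\gamma=\|\nabla f(x_i)\|$. At termination $T\ge(d/\Delta)^2$ and $T\ge4d/(\kappa\Delta)$. Hence $hd\le\Delta^2$ and $h\le\kappa\Delta/4$.

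Every point of the chord is within $2d$ of $x_i$, so the gradient has norm at most $\gamma+2Ld$ on the chord. By (2), line 5 and (3),

$$\kappa\Delta\gamma-L\Delta^2\le f(x_i)-f(x_{i+1})\le h(\gamma+2Ld)\le\tfrac14\kappa\Delta\gamma+2L\Delta^2 .$$

Therefore $\gamma\le4L\Delta/\kappa$. ■

With basic steps, this guarantee is within a factor of 8 of the one given by an unsuccessful poll. On the example of Section 2.2, started at a vertex of the cube, the rule stops after $O(n)$ iterations.

With recombined steps and $\Delta=\kappa\epsilon/(4L)$, the rule certifies accuracy $\epsilon$ in $O(1+\rho^2)$ iterations. The next theorem improves this when $D$ is known.

**Theorem 2** Let $L$, $D$, $R$ and $\epsilon$ be given, with $1\le K\le\rho^2$. In every dimension $n$ there is a deterministic rank-based algorithm with population size $2n$ that returns a point with $\|\nabla f\|\le\epsilon$ for every $f\in\mathcal F(L,D,R)$. It uses $O(\rho\sqrt K)$ generations and $O(n\rho\sqrt K)$ evaluations.

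**Proof.** Use recombined steps with $\Delta=2\kappa\epsilon/(5L)$, omit line 4, and end the first loop at

$$T=\Big\lceil R/\Delta+R\sqrt{2D/L}\,/\Delta^2\Big\rceil=O(\rho\sqrt K).$$

An iteration takes two generations and $2n+1$ evaluations. The spacing $h\le R/T$ satisfies $h\le\Delta$ and $h\sqrt{2LD}\le L\Delta^2$.

By Lemma 2, $f(z_{i+1})\le f(x_{i+1})\le f(x_0)$, so $\|\nabla f(z_{i+1})\|\le\sqrt{2LD}$. Then (1), (2) and (3) give

$$\kappa\Delta\|\nabla f(x_i)\|-L\Delta^2\le h\sqrt{2LD}+\tfrac L2h^2\le\tfrac32L\Delta^2 .$$

Hence $\|\nabla f(x_i)\|\le5L\Delta/(2\kappa)=\epsilon$. ■

An algorithm with function values could take the same steps and stop at the first improvement of at most $L\Delta^2$. It would need only $O(K)$ generations. The next section shows that rank-based algorithms cannot match this.

## 4 Lower Bounds

**Theorem 3** There are absolute constants $c,C>0$ for which the following holds. Assume that $\rho\ge2$ and $C\ln^2\rho\le K\le\rho^2$.

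(a) Let $n\ge C\rho^2\ln(N\rho)$. Suppose that a randomized rank-based algorithm with population size $N$ errs with probability at most $\sqrt K/(400\rho)$ on every $f\in\mathcal F(L,D,R)$. Then its expected number of generations is at least $c\rho\sqrt K$ for some $f$ in this class.

(b) Let $n\ge C\rho^2\ln\rho$. Every deterministic rank-based algorithm that is error-free on $\mathcal F(L,D,R)$ uses at least $cn\rho\sqrt K$ evaluations for some $f$ in this class.

Theorem 3 matches Theorem 2. With $D=LR^2$, it also matches the $O(\rho^2)$ bound obtained from Theorem 1.

The proof hides a chain of $T$ directions that must be found one after another. Chains with gated coordinates and random rotations are the method of Carmon et al. [5]. See [12] for recent lower bounds with function values.

Our chain must meet an additional requirement. Its length $T$ can be much greater than $K$, so most of its levels must be flattened by an increasing transformation. A band of height about $K$ around the output must remain steep. To keep the transformed function smooth, we need the gradient of the chain to be $O(\sqrt K)$ everywhere, whereas the gradient in [5] is only bounded by $O(\sqrt T)$. We achieve this by making early coordinates continue to grow as later ones are found. The growth profile was suggested by Bourgain's embedding of trees [4].

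### 4.1 Description

In this section subscripts on points denote coordinates, and the starting point is the origin. Fix an integer $T\le n$ and a real $G$ with

$$1+\ln(4T)\le G\le\sqrt T,\qquad\text{and let } B=12T/G. \tag{4}$$

We use four functions of one variable.

- $\theta(s)=(s-1)_+$.
- The gate $\sigma(s)$ equals $0$ for $s\le1$, $(s-1)^2/2$ on $[1,2]$, $1-(3-s)^2/2$ on $[2,3]$, and $1$ for $s\ge3$. Note that $\sigma\le\theta^2$.
- $\Phi(s)=1/(1+e^{-s})$. Note that $0<\Phi'\le1/4$, and $\Phi'\ge1/10$ on $[-2,2]$.
- $H(s)=2G(\sqrt{G^2+s}-G)$ for $s\ge0$. Note that $H'(s)=G/\sqrt{G^2+s}\le1$ and $H(s)\le2G\sqrt s$.

With the convention $\sigma(y_0)=1$, define for $1\le i,j\le T$

$$u_i(y)=\theta(y_i)^2+\sigma(y_{i-1})\Phi(y_i),\qquad U_j=\sum_{i=j}^Tu_i,\qquad S(y)=\sum_{i=1}^T\theta(-y_i)^2,$$

$$q_j=-5j-H(U_j)+H(S),\qquad p(y)=\max\big\{q_1(y),\dots,q_T(y),\,4G(\|y\|-B)\big\}.$$

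We call the last term in the maximum the *cone*. For $1\le k\le T$, let $p^k$ be defined like $p$, with the summands of index $i>k$ removed from every $U_j$ and from $S$. Thus $p^T=p$, and $p^k(y)$ depends only on $y_1,\dots,y_k$ and $\|y\|$.

Let $U$ be any of these sums. Each coordinate occurs in at most two summands, so $\nabla U$ is $\ell$-Lipschitz for an absolute constant $\ell\ge2$. Since $U\ge0$, we have $\|\nabla U\|^2\le2\ell U$. It follows that

$$\|\nabla (H\circ U)\|\le\sqrt{2\ell}\,G,\qquad H'(U)\,\ell+|H''(U)|\,\|\nabla U\|^2\le2\ell .$$

The second bound shows that $\nabla(H\circ U)$ is $2\ell$-Lipschitz. Hence $p^k$ is $O(G)$-Lipschitz and $p^k+2\ell\|\cdot\|^2$ is convex.

Let $\tau=1/(8\ell)$, and define the Moreau envelopes

$$g^k(x)=\min_y\Big\{p^k(y)+\frac{\|y-x\|^2}{2\tau}\Big\},\qquad g=g^T. \tag{5}$$

We use the standard properties of envelopes of weakly convex functions (see [6]). The objective in (5) is strongly convex. Its minimizer $y$ is a 2-Lipschitz function of $x$, and

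$$\nabla g^k(x)=(x-y)/\tau\in\partial p^k(y).$$

In particular, $\nabla g$ is $O(1)$-Lipschitz and $\|\nabla g\|=O(G)$. By rotational symmetry, $g^k(x)$ depends only on $x_1,\dots,x_k$ and $\|x\|$.

The cone is not active at the origin. Every subgradient of $p$ at $y$ therefore has the form

$$\xi=-\alpha(v+w)+4G(1-\alpha)\frac y{\|y\|},\qquad v=\sum_j\lambda_jH'(U_j)\nabla U_j,\qquad w=-H'(S)\nabla S. \tag{6}$$

Here $0\le\alpha\le1$ and $\lambda$ is a probability vector. If $\alpha>0$, then $\lambda$ is supported on indices $j$ with $q_j(y)=p(y)$. If $\alpha<1$, then the cone is active; otherwise its term is omitted. All coordinates of $v$ and $w$ are nonnegative. The same formula holds for $p^k$, with $v$ and $w$ supported on the first $k$ coordinates.

### 4.2 Complexity Analysis

The first lemma shows that $p$ has no nearly stationary point before the end of the chain.

**Lemma 3** If $y_T\le1$, then every $\xi\in\partial p(y)$ satisfies $\|\xi\|\ge1/42$.

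**Proof.** Write $\xi$ as in (6). If $\alpha=0$ then $\|\xi\|=4G$, so assume $\alpha>0$. Let $J$ be the support of $\lambda$.

We first record two facts about $j\in J$. If $j\ge2$, then $q_j\ge q_{j-1}$ gives

$$5\le H(U_{j-1})-H(U_j)\le u_{j-1}\le\theta(y_{j-1})^2+1 .$$

So $y_{j-1}\ge3$. Hence for every $j\in J$,

$$\sigma(y_{j-1})=1,\quad\text{and}\quad\nabla U_j\text{ is supported on }\{j,\dots,T\}. \tag{7}$$

Next, $q_j\ge q_T$ and $U_T\le1$ give $H(U_j)\le5T$. Since $G\le T/G$,

$$\sqrt{U_j}\le G+5T/(2G)\le4T/G. \tag{8}$$

We now show that $\|v+w\|\ge1/21$. Both vectors are nonnegative, so it suffices to bound either one. If $y_i\le-2$ for some $i\le T$, then $S\ge1$ and

$$\|w\|=2G\sqrt S/\sqrt{G^2+S}\ge\sqrt2 .$$

So assume that $y_i>-2$ for all $i\le T$. Let $W_i=\sum_{j\le i}\lambda_jH'(U_j)$, with $W_0=0$. This sequence is nondecreasing, and

$$v_i\ge W_i\big(2\theta(y_i)+\sigma(y_{i-1})\Phi'(y_i)\big).$$

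For $i=\max J$, the factor in parentheses is at least $1/10$ by (7), and $W_i=W_T$. Thus $W_T\le10\|v\|$.

Because $\sigma\le\theta^2$, we have $U_j\le1+2\sum_{i=j}^T\theta(y_i)^2$. Therefore

$$W_j^2U_j\le W_T^2+2\sum_{i=j}^TW_i^2\theta(y_i)^2\le100\|v\|^2+\tfrac12\|v\|^2\le(11\|v\|)^2 .$$

With (8), this gives $\sqrt{U_j}\le\min\{4T,\,11\|v\|/W_j\}$ for $j\in J$. Since $1/H'(s)\le1+\sqrt s/G$,

$$1=\sum_{j\in J}\frac{W_j-W_{j-1}}{H'(U_j)}\le W_T+\frac1G\int_0^{11\|v\|}\min\Big\{4T,\frac{11\|v\|}s\Big\}\,ds\le10\|v\|+11\|v\|\,\frac{1+\ln(4T)}G .$$

By (4), $\|v\|\ge1/21$. This proves the lemma when $\alpha=1$.

Suppose finally that $0<\alpha<1$. Then $4G(\|y\|-B)\ge q_T\ge-6T$, so $\|y\|\ge10T/G$. Let $j=\min J$. By (7), (8) and $y_i\le1+\theta(y_i)$,

$$\langle v,y\rangle\le\|v\|\big(\sqrt T+\sqrt{U_j}\big)\le5\|v\|\,T/G\le\tfrac12\|v+w\|\,\|y\| .$$

Also $\langle w,y\rangle\le0$. Set $r_1=\alpha\|v+w\|$ and $r_2=4G(1-\alpha)$. Then

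$$\|\xi\|^2\ge r_1^2+r_2^2-r_1r_2\ge\tfrac14(r_1+r_2)^2\ge(1/42)^2 .\qquad■$$

Call $x$ *$k$-blind* if either $\|x\|\ge3B$, or $|x_i|\le1/2$ for all $k\le i\le T$. The next lemma shows that such a point reveals nothing about the coordinates after $k$.

**Lemma 4** If $x$ is $k$-blind for some $1\le k\le T$, then $g(x)=g^k(x)$ and $\|\nabla g(x)\|\ge1/42$. Moreover, $g\ge-48T$, $g(0)<0$, and $g(x)>0$ whenever $\|x\|\ge3B$.

**Proof.** Every $q_j$, truncated or not, is at most $2G\|y\|$. So $p$ and $p^k$ both equal the cone where $\|y\|>2B$.

Suppose $\|x\|\ge3B$. The point $y=x-4G\tau x/\|x\|$ has norm greater than $2B$, and it is stationary for the objective in (5). It is therefore the minimizer, and

$$g(x)=g^k(x)=4G(\|x\|-B)-8\tau G^2>0,\qquad\|\nabla g(x)\|=4G .$$

We also have $g\ge\inf p\ge-4GB=-48T$ and $g(0)\le p(0)<0$.

Now suppose that $|x_i|\le1/2$ for $k\le i\le T$, and let $y$ be the minimizer in (5) for $p^k$. By (6), there is a $\mu\ge0$ with

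$$(1+\mu)y=x+\tau\alpha(v+w).$$

Hence $|y_i|\le1/2$ for $k<i\le T$. If $y_k\ge1$, then $w_k=0$ and $v_k\le2(y_k-1)+1/4$. Since $\tau\le1/2$, this would give $y_k\le\frac12+(y_k-1)+\frac18$, which is impossible. So $y_k<1$.

All the removed summands therefore vanish near $y$, and $p=p^k$ there. Thus $y$ is a local minimizer of the strongly convex objective defining $g(x)$, and so it is the global minimizer. It follows that $g(x)=g^k(x)$ and $\nabla g(x)\in\partial p(y)$. Since $y_T<1$, Lemma 3 applies. ■

The next lemma flattens $g$ outside one band of levels without changing its ranking.

**Lemma 5** There are an absolute constant $C_1\ge1$ and a family of at most $50T/G^2$ strictly increasing functions $\psi_m$ such that

1. the gradient of each $\psi_m\circ g$ is $C_1$-Lipschitz,
2. $\psi_m(g(0))-\min\psi_m\circ g\le49G^2$ for each $m$, and
3. every $s\ge-48T$ satisfies $\psi_m'(s)\ge1/2$ for some $m$.

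**Proof.** For integers $m$ with $-\lceil48T/G^2\rceil\le m\le0$, let

$$\psi_m'(s)=G^2/T+\big(1-|s/G^2-m|\big)_++\min\{1,\,s_+/G^2\}.$$

This derivative is positive, at most 3, and $2/G^2$-Lipschitz. Property 1 follows because $\nabla g$ is $O(1)$-Lipschitz and $\|\nabla g\|=O(G)$.

The integral of $\psi_m'$ over $[-48T,0]$ is at most $48G^2+G^2$, which gives property 2. For property 3, use the last term if $s\ge G^2/2$. Otherwise take $m$ nearest to $s/G^2$. ■

**Proof of Theorem 3.** Let $c_1=1/(3060\,C_1)$ and set

$$G=c_1\sqrt K/2,\qquad T=\lfloor c_1\rho G\rfloor,\qquad \eta=85\,C_1\epsilon/L .$$

Since $\rho\ge\sqrt K$, we have $2G^2-1\le T\le\rho^2$. So (4) holds when $K\ge C\ln^2\rho$ with $C$ large. We also have

$$T\ge c_1^2\rho\sqrt K/4,\qquad B\le\rho,\qquad 50T/G^2\le100\rho/\sqrt K .$$

For an orthogonal matrix $V$ with rows $b_1,\dots,b_n$, define

$$f_{V,m}(x)=85\,\epsilon\eta\;\psi_m\big(g(Vx/\eta)\big).$$

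By Lemmas 4 and 5, its gradient is $L$-Lipschitz, its initial gap is at most $85\epsilon\eta\cdot49G^2\le D$, and its level set has radius at most $3B\eta\le R$. Thus $f_{V,m}\in\mathcal F(L,D,R)$.

From now on we measure points in units of $\eta$. For fixed $V$, all the functions $f_{V,m}$ rank points as $g(Vx)$ does, so the run of the algorithm does not depend on $m$. Suppose that it returns $x$ and that $Vx$ is $k$-blind for some $k\le T$. By Lemmas 4 and 5, some $f_{V,m}$ has gradient norm at least $85\epsilon/84$ at the output. The algorithm errs on that function.

We use the usual bound for spherical caps [2, Lemma 2.2]. If $\|x\|\le3\rho$ and $b$ is uniform on the unit sphere of a subspace of dimension at least $n/2$, then

$$P\big(|\langle b,x\rangle|>1/2\big)\le2e^{-n/(144\rho^2)}. \tag{9}$$

In both parts we may assume that $T\le n/4$.

*(a)* Choose $V$ uniformly at random. Treat an output made after $k-1$ generations as the only point of generation $k$. Consider a surrogate run of at most $T$ generations in which each point $x$ of generation $k$ is ranked by the value $g^k(Vx)$.

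Given the algorithm's random numbers, the points of generation $k$ in this run are functions of $b_1,\dots,b_{k-1}$. Conditionally on those rows, each $b_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement.

Let $E$ be the event that $Vx$ is $k$-blind for every $k\le T$ and every point $x$ of generation $k$. By (9),

$$P(E)\ge1-2NT^2e^{-n/(144\rho^2)}\ge1/2 .$$

On $E$, Lemma 4 and induction on $k$ show that the surrogate run is the true run.

If $E$ occurs and the algorithm stops within $T-1$ generations, then it errs on some $f_{V,m}$. Summing the allowed error probability over at most $100\rho/\sqrt K$ values of $m$ shows that this happens with probability at most $1/4$. So the algorithm runs for at least $T$ generations with probability at least $1/4$. For some $V$, its expected number of generations is at least $T/4$.

*(b)* Count the output as one more evaluation, and suppose that the algorithm always uses at most $T\lfloor n/4\rfloor$ evaluations. Divide them into $T$ consecutive blocks of at most $\lfloor n/4\rfloor$ points. The last blocks may be empty.

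During block $k$, the rows $b_1,\dots,b_{k-1}$ are already fixed. Rank each point $x$ of the block by the value that $g^k(Vx)$ takes when $\langle b_k,x\rangle=0$. This value is determined by the fixed rows.

At the end of the block, choose a unit vector $b_k$ orthogonal to the fixed rows and to all points of the block. Require also that $|\langle b_k,x\rangle|\le1/2$ for every earlier point with $\|x\|<3B$. The orthogonality conditions leave a subspace of dimension at least $n/2$. Such a vector therefore exists by (9), because $2nTe^{-n/(144\rho^2)}<1$.

After block $T$, complete the rows to an orthogonal matrix $V$. For every point $x$ of block $k$, the point $Vx$ is $k$-blind. By Lemma 4, all the rankings supplied are those of $g(Vx)$. The output lies in some block, so the algorithm errs on some $f_{V,m}$. An error-free algorithm therefore needs at least $T\lfloor n/4\rfloor$ evaluations. ■

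## 5 Extensions

### 5.1 Adapting the Step Length

The chord rule can replace the contraction test of an EPSA. Run Figure 1 in phases with $\Delta_k=2^{-k}\Delta_0$, starting each phase from the best individual found so far. Under the assumptions of Theorem 1, $d\le2R$ in every phase.

Phase $k$ therefore returns a point with gradient norm at most $4L\Delta_k/\kappa$. Phases $0$ through $k$ take $O\big((R/\Delta_k)^2+(k+1)/\kappa^2\big)$ iterations in total. The argument needs no lattice and no sufficient decrease test, so line 4 may use Gaussian mutation and blend crossover.

### 5.2 Distance to Stationary Points

Suppose also that every point $x$ of the level set is within $\|\nabla f(x)\|/\beta$ of a stationary point, for some $\beta>0$. Then the output of the chord rule is within $4(L/\beta)\Delta/\kappa$ of a stationary point. An upper bound on the ratio $L/\beta$ is therefore enough to stop within a prescribed distance, with the running time of Theorem 1.

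### 5.3 Nondifferentiable Objective Functions

Lemma 2 assumes nothing about $f$ or about how the sequence was generated. If $f$ has modulus of continuity $\omega$ on the chord, then the lemma finds an index with

$$f(x_i)-f(x_{i+1})\le\omega\big(\|x_T-x_0\|/T\big).$$

For example, let $f$ be $M$-Lipschitz with its level set within distance $R$ of $x_0$, and take $T\ge MR/(\epsilon\Delta)$ iterations with basic steps. Then no basic step from the returned point improves $f$ by more than $\epsilon\Delta$. For a nonsmooth function, this statement concerns only the coordinate directions.

## 6 Conclusions

The main result of this work is that ranks suffice to stop with certainty in polynomial time, provided that the gradient is Lipschitz and the level set is bounded. In high dimension and for small $\epsilon$, the necessary and sufficient number of generations is of order $L^{3/2}D^{1/2}R/\epsilon^2$.

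Crossover has a direct role in this result. In the worst-case analysis of [9], it delays termination. Here, logarithmically many intermediate crossovers supply the upper bound on an improvement that the ranks of the lineage do not.

Several limitations remain. The lower bounds need a large dimension, and the factor $n$ in the number of evaluations is proved only for deterministic algorithms. The certified point is an ancestor of the best individual and need not be the best individual itself. The rule has not been evaluated experimentally.
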